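# MINIMAX WAVELET ESTIMATION OF REGRESSION DERIVATIVES FOR BIASED DATA: NEGATIVE ASSOCIATION COSTS HALF A DERIVATIVE

Claude

*Autonomous unpublished manuscript*

Abstract:

- We determine the minimax rate, logarithmic factors included, for estimating the $d$th derivative of a regression function from biased and negatively associated data, under $L^p$ risk over Besov balls. Its exponent is that of the independent case with $d$ replaced by $d+\frac12$. Consequently, no estimator attains the faster rate stated for this model by Kou and Chesneau. The correct rate is attained by hard thresholding of design-adapted wavelets, with an unknown design density and without monotonicity or boundary conditions. We also find the exact price of adaptation and, for $p\le2$ and homogeneous smoothness, the amount of dependence that the independent rate tolerates.

Key-Words:

- *Regression derivatives; negative association; minimax lower bounds; adaptation; wavelets.*

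AMS Subject Classification:

- 62G08, 62G20, 60E15, 42C40.

## 1. INTRODUCTION

We study nonparametric regression from a biased sample. The observations $Z_i=(X_i,Y_i)$, $1\le i\le n$, share the density

$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad (x,y)\in[0,1]\times\mathbb R. \tag{1.1}$$

Here $\omega$ is a known weight, $g$ is the density of an unobserved pair $(U,V)$, and $\mu=\mathbb E\,\omega(U,V)$. The density of $U$ is denoted by $h$. Given a function $\rho$ and an integer $d\ge0$, the target is the derivative $r^{(d)}$ of

$$r(x)=\mathbb E(\rho(V)\mid U=x),\qquad x\in[0,1]. \tag{1.2}$$

Wavelet estimators of $r$ were studied in [7] for independent data and in [16] under strong mixing. For derivatives and independent data, [5] treats a linear estimator and [12] a thresholding estimator. Under negative association, size-biased density estimation is considered in [18] and [22], and kernel estimation under censoring in [21]. Regression in which only the additive errors are negatively dependent is considered in [24].

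The closest work is that of Kou and Chesneau [15]. Their main result, Theorem 5.1, states that hard thresholding keeps its independent-case rate for negatively associated $Z_i$, provided that $h$ is known and $h,\omega,\rho$ are monotone. For $r^{(d)}\in B^s_{\tilde p,q}$ with $\tilde p\ge p$, the stated risk is $(\ln n)^{3p/2}n^{-sp/(2s+2d+1)}$. They leave lower bounds and weaker assumptions as open problems.

We address both problems, and the answer corrects that theorem. For $s>0$, $1\le\tilde p,q\le\infty$ and $1\le p<\infty$, put

$$\nu=d+1,\qquad \varepsilon=s\tilde p-\nu(p-\tilde p),\qquad
\alpha=\begin{cases}\dfrac{s}{2s+2d+2},&\varepsilon\ge0,\\[2mm]
\dfrac{s-1/\tilde p+1/p}{2(s-1/\tilde p)+2d+2},&\varepsilon<0,\ s\tilde p\ge1,\\[2mm]
\dfrac{s\tilde p}{(2d+2)p},&\varepsilon<0,\ s\tilde p<1.\end{cases} \tag{1.3}$$

Theorems 5.1 and 6.1 show that the minimax value of $\mathbb E\|\widehat r-r^{(d)}\|_p^p$ over negatively associated samples has the exact order

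$$R_n=\begin{cases}n^{-\alpha p},&\varepsilon>0,\\ (\ln n/n)^{\alpha p}(\ln n)^{(1-\tilde p/q)_+},&\varepsilon=0,\\ (\ln n/n)^{\alpha p},&\varepsilon<0.\end{cases} \tag{1.4}$$

The upper bound needs no knowledge or regularity of $h$ beyond two-sided bounds. It also needs no monotonicity, no boundary condition and no restriction $s>1/\tilde p$. The lower bound holds under all the assumptions of [15], even for strictly stationary sequences.

For every choice of parameters allowed in [15, Theorem 5.1], $\alpha$ is strictly smaller than the exponent stated there. The gap in the proof is at inequality (4.9) of [15]. The derivative of the scaling function is split into two nondecreasing parts, whose dilates are then integrated as if they had compact support. However, each part is bounded below by a positive constant on a half-line. At level $j$, the resulting second moments are typically larger by a factor $2^j$. Our results show that this loss is real.

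The main new tool is a construction of negatively associated sequences in which almost the same random distortion affects all $n$ observations (Lemmas 6.1 and 6.2). We know of no earlier minimax lower bound showing that negative association slows down nonparametric estimation.

Section 2 lists the assumptions and Section 3 describes the wavelet expansion. Sections 4 and 5 treat the linear and the nonlinear estimator. Section 6 contains the lower bounds, and Section 7 closes the paper.

## 2. ASSUMPTIONS ON THE MODEL

We use the vector form of negative association, as in [15].

**Definition 2.1.** (cf. [14]) Random vectors $Z_1,Z_2,\ldots$ are negatively associated (NA) if

$$\mathrm{Cov}\big(F(Z_i,i\in A),\,G(Z_i,i\in B)\big)\le0$$

for all disjoint finite sets $A,B$ and all bounded Borel coordinate-wise nondecreasing $F,G$.

By truncation, the inequality extends to unbounded $F,G$ whenever the covariance exists. Independent vectors are NA. A union of independent NA families is NA, as one sees by conditioning on one family at a time.

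We write $A\lesssim B$ if $A\le CB$ with a constant that does not depend on $n$, on levels and locations, on the parameter $\delta$ below, or on the law of the sample within the class considered. We write $A\sim B$ if $A\lesssim B\lesssim A$. The sample size is assumed large.

Let $\mathcal V(B)$ be the set of functions $u-v$ on $[0,1]\times\mathbb R$, where $u,v$ are Borel, coordinate-wise nondecreasing and valued in $[0,B]$. Besides negative association, we assume the following.

**B1.** The density $h$ satisfies $c_1\le h\le1/c_1$ on $[0,1]$, for a known $c_1>0$.

**B2.** We have $\inf\omega>0$, and $\omega\in\mathcal V(B)$ for some $B$.

**B3.** The function $\rho$ has bounded variation on $\mathbb R$.

**B4.** The weak derivative $r^{(d)}$ exists and $\|r^{(d)}\|_\infty\le c_2$, where $c_2>0$.

These conditions follow, for suitable constants, from Conditions A1, A2, A3 and A5 of [15]. Their boundary condition A4 is not needed.

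**Lemma 2.1.** *Under B2 and B3 there is a constant $B'$ with the following property. If the supremum norm and the total variation of $\chi:[0,1]\to\mathbb R$ are at most $2$, then $\chi(x)/\omega(x,y)$ and $\chi(x)\rho(y)/\omega(x,y)$ belong to $\mathcal V(B')$.*

**Proof of Lemma 2.1:** Write $\omega=u-v$ and $C=(\inf\omega)^{-2}$. Since $t\mapsto1/t$ is $C$-Lipschitz on the range of $\omega$, the function $1/\omega+C(u+v)$ is nondecreasing. So $1/\omega$ lies in a class $\mathcal V(\cdot)$. By Jordan's decomposition, so do $\chi$ and $\rho$. Finally, expanding the product gives $\mathcal V(B_1)\mathcal V(B_2)\subset\mathcal V(2B_1B_2)$. □

To measure the strength of the dependence, let $0\le\delta\le1$. We say that the sample satisfies $(C_\delta)$ if

$$\sum_{1\le i\ne l\le n}\mathrm{Cov}\big(u(Z_i),v(Z_l)\big)\ge-\delta n$$

for all Borel nondecreasing $u,v$ valued in $[0,1]$. Independent samples satisfy $(C_0)$.

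**Lemma 2.2.** *Let $Z_1,\dots,Z_n$ be NA and identically distributed. Then $(C_1)$ holds. For $F\in\mathcal V(B)$, the variable $\overline F=n^{-1}\sum_iF(Z_i)-\mathbb EF(Z_1)$ satisfies*

$$\mathbb P(|\overline F|>t)\le4e^{-nt^2/(2B^2)},\qquad t>0.$$

*Under $(C_\delta)$, it also satisfies $n\,\mathbb E\overline F^{\,2}\le\mathbb EF^2(Z_1)+2B^2\delta$.*

**Proof of Lemma 2.2:** For $i\ne l$, the covariances $\mathrm{Cov}(u(Z_i),u(Z_l))$ and $\mathrm{Cov}(v(Z_i),v(Z_l))$ are nonpositive. Dropping them from $\mathrm{Var}\sum_i(u+v)(Z_i)\ge0$ gives $(C_1)$. Dropping them from $\mathrm{Var}\sum_i(u-v)(Z_i)$, where $F=u-v$, gives the last assertion.

By induction on $n$, negative association yields $\mathbb E\prod_ie^{au(Z_i)}\le\prod_i\mathbb Ee^{au(Z_i)}$ for every real $a$. Hoeffding's lemma and Markov's inequality then give $\mathbb P(|\overline u|>t/2)\le2e^{-nt^2/(2B^2)}$. The same holds for $v$. □

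## 3. WAVELETS AND BESOV SPACES

We use piecewise polynomial wavelets [1], taken orthogonal with respect to $h(x)dx$. Thresholding differences of local least squares fits is a known device for independent data; see [2].

Fix an integer $m>s$. Let $\mathcal I_j$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-j}$. An interval $I$ has left endpoint $x_I$ and, if $j\ge1$, parent $I^+\in\mathcal I_{j-1}$. Define

$$\phi_I(x)=\Big(\big((x-x_I)/|I|\big)^k\Big)_{0\le k<m+d}\mathbf 1_I(x),$$

$$G_I=\frac1{\mu|I|}\int_I\phi_I\phi_I^{\top}h,\qquad a_I=\frac1{\mu|I|}\int_Ir\phi_Ih,\qquad b_I=G_I^{-1}a_I. \tag{3.1}$$

By B1 and B2, the eigenvalues of $G_I$ lie between two positive constants. Since $|r|\le\|\rho\|_\infty$, we have $|b_I|\le K_0$ for a known constant $K_0>0$.

The function $P_I=b_I^\top\phi_I$ is the projection of $r$ in $L^2(I,h\,dx)$ on polynomials of degree less than $m+d$. Derivatives of $P_I$ are taken inside $I$. The differentiated wavelet details and their sizes are

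$$\beta_{[0,1]}=P_{[0,1]}^{(d)},\qquad\beta_I=\big(P_I^{(d)}-P_{I^+}^{(d)}\big)\mathbf 1_I,\qquad\Delta_j=\sum_{I\in\mathcal I_j}\|\beta_I\|_\infty\mathbf 1_I.$$

Let $\Omega_m(F,t)_{\tilde p}$ be the $m$th modulus of smoothness in $L^{\tilde p}$. On $[0,1]$ or on $\mathbb R$, we use the Besov norm

$$\|F\|_{B^s_{\tilde p,q}}=\|F\|_{\tilde p}+\big\|\big(2^{js}\Omega_m(F,2^{-j})_{\tilde p}\big)_{j\ge0}\big\|_q.$$

On $\mathbb R$ it is equivalent to the wavelet norm used in [15]. Let $E(F,I)$ be the distance in $L^{\tilde p}(I)$ from $F$ to the polynomials of degree less than $m$. Whitney's theorem, in its summed form [9], states that

$$\big\|\big(E(F,I)\big)_{I\in\mathcal I_j}\big\|_{\tilde p}\lesssim\Omega_m(F,2^{-j})_{\tilde p}. \tag{3.2}$$

Fix $\omega$, $\rho$ and $H>0$. We denote by $\mathcal P_n(\delta)$ the set of laws of NA samples from (1.1) that satisfy B1–B4, $(C_\delta)$ and $\|r^{(d)}\|_{B^s_{\tilde p,q}[0,1]}\le H$. By Lemma 2.2, the class $\mathcal P_n:=\mathcal P_n(1)$ involves no condition on the dependence other than NA. Put

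$$\gamma=\nu+(s-1/\tilde p)_+,\qquad s'=\begin{cases}s,&\tilde p\ge p,\\ \max\{s-1/\tilde p+1/p,\ s\tilde p/p\},&\tilde p<p.\end{cases}$$

Direct calculation shows that

$$2\alpha p=\frac{s'p}{\gamma}=p-\tilde p+\frac\varepsilon\gamma\qquad\text{if }\varepsilon\le0. \tag{3.3}$$

**Lemma 3.1.** *Uniformly over $\mathcal P_n$,*

$$\big\|\big(2^{js}\|\Delta_j\|_{\tilde p}\big)_{j\ge0}\big\|_q\lesssim1,\qquad\|\Delta_j\|_\infty\lesssim2^{-j(s-1/\tilde p)_+},\qquad\|\Delta_j\|_p\lesssim2^{-js'}.$$

*Moreover, $r^{(d)}=\sum_{j\ge0}\sum_{I\in\mathcal I_j}\beta_I$ in $L^p[0,1]$.*

**Proof of Lemma 3.1:** Let $Q$ be a polynomial of degree less than $m$. Let $\widetilde Q$ be the polynomial with $\widetilde Q^{(d)}=Q$ whose derivatives of order less than $d$ agree with those of $r$ at $x_I$. Then $\|r-\widetilde Q\|_{L^1(I)}\le|I|^d\|r^{(d)}-Q\|_{L^1(I)}$. The projection reproduces $\widetilde Q$. Applying (3.1) to $r-\widetilde Q$ therefore gives

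$$\|P_I^{(d)}-Q\|_{L^\infty(I)}\lesssim|I|^{-d-1}\|r-\widetilde Q\|_{L^1(I)}\le|I|^{-1}\|r^{(d)}-Q\|_{L^1(I)}. \tag{3.4}$$

Take for $Q$ a best $L^{\tilde p}$ approximation of $r^{(d)}$ on $I^+$, and use (3.4) for both $I$ and $I^+$. This gives $\|\beta_I\|_\infty\lesssim|I|^{-1/\tilde p}E(r^{(d)},I^+)$. Taking $Q=0$ gives $\|\Delta_j\|_\infty\lesssim1$ for all $j\ge0$, by B4. The first bound now follows from (3.2). The second follows because $\|\Delta_j\|_\infty\le2^{j/\tilde p}\|\Delta_j\|_{\tilde p}$. The third follows from $\|\Delta_j\|_p\le\|\Delta_j\|_{\tilde p}$ if $\tilde p\ge p$, and from $\|\Delta_j\|_p^p\le\|\Delta_j\|_\infty^{p-\tilde p}\|\Delta_j\|_{\tilde p}^{\tilde p}$ otherwise.

The partial sum up to level $j$ telescopes to $\sum_{I\in\mathcal I_j}P_I^{(d)}$. By (3.4) and (3.2), it is uniformly bounded and converges to $r^{(d)}$ in $L^{\tilde p}$. Hence it converges in $L^p$. □

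The next lemma serves for the lower bounds.

**Lemma 3.2.** *Let $F=\sum_jF_j$ be a finite sum. Suppose that $F_j$ is a sum of $k_j\ge1$ functions $A_j\chi_I((x-x_I)/|I|)$, with $A_j>0$ and distinct $I\in\mathcal I_j$, where the $\chi_I\in C_c^\infty(0,1)$ are uniformly bounded in $C^m$. Then, on $[0,1]$ and on $\mathbb R$,*

$$\|F\|_{B^s_{\tilde p,q}}\lesssim\|(y_j)\|_q,\qquad y_j=2^{js}A_j(k_j2^{-j})^{1/\tilde p}.$$

**Proof of Lemma 3.2:** We have $\|F_j\|_{\tilde p}\lesssim2^{-js}y_j$ and $\|F_j^{(m)}\|_{\tilde p}\lesssim2^{j(m-s)}y_j$. Hence $\|F\|_{\tilde p}\lesssim\sup_jy_j$ and

$$2^{ls}\Omega_m(F,2^{-l})_{\tilde p}\lesssim\sum_j\min\{2^{(l-j)s},2^{-(l-j)(m-s)}\}\,y_j.$$

Young's convolution inequality finishes the proof. □

## 4. LINEAR WAVELET ESTIMATION

By (1.1), unbiased estimators of $G_I$ and $a_I$ are

$$\widehat G_I=\frac1{n|I|}\sum_{i=1}^n\frac{\phi_I(X_i)\phi_I(X_i)^\top}{\omega(X_i,Y_i)},\qquad\widehat a_I=\frac1{n|I|}\sum_{i=1}^n\frac{\rho(Y_i)\phi_I(X_i)}{\omega(X_i,Y_i)}.$$

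Set $\widehat b_I=\widehat G_I^{-1}\widehat a_I$ if this vector exists and has norm at most $2K_0$, and $\widehat b_I=0$ otherwise. Let $\widehat P_I=\widehat b_I^\top\phi_I$. The linear, that is unthresholded, estimator at level $j_0$ is

$$\widehat r_n^{(d)}=\sum_{I\in\mathcal I_{j_0}}\widehat P_I^{(d)}. \tag{4.1}$$

It involves neither $h$ nor $\mu$. Its noise level is given by $\sigma_j:=2^{j\nu}n^{-1/2}$.

**Lemma 4.1.** *For $I\in\mathcal I_j$, let $\xi_I=\|\widehat P_I^{(d)}-P_I^{(d)}\|_{L^\infty(I)}$. There is $c>0$ such that, uniformly over $\mathcal P_n(\delta)$ and $t>0$,*

$$\mathbb P(\xi_I>t\sigma_j)\lesssim e^{-ct^2},\qquad\mathbb E\xi_I^2\lesssim\sigma_j^2(2^{-j}+\delta).$$

**Proof of Lemma 4.1:** Put $S=\|\widehat G_I-G_I\|+|\widehat a_I-a_I|$. If $S$ is below a small constant, then $\widehat G_I$ is invertible, $\|\widehat G_I^{-1}\|\lesssim1$ and

$$|\widehat G_I^{-1}\widehat a_I-b_I|=\big|\widehat G_I^{-1}\big(\widehat a_I-a_I+(G_I-\widehat G_I)b_I\big)\big|\lesssim S.$$

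For a sufficiently small constant, no truncation then occurs. If $S$ exceeds that constant, then $|\widehat b_I-b_I|\le3K_0\lesssim S$. Thus $\xi_I\lesssim2^{jd}S$ in all cases.

By Lemma 2.1, each entry of $\widehat G_I-G_I$ and of $\widehat a_I-a_I$ equals $2^j\overline F$ for some $F\in\mathcal V(B')$. Moreover, $\mathbb EF^2(Z_1)\lesssim\mathbb P(X_1\in I)\lesssim2^{-j}$. Lemma 2.2 gives both assertions. □

**Theorem 4.1.** *Let $\widehat r_n^{(d)}$ be defined by (4.1).*

*(i) If $2^{j_0}\sim n^{1/(2s'+2d+2)}$, then*

$$\sup_{\mathcal P_n}\mathbb E\|\widehat r_n^{(d)}-r^{(d)}\|_p^p\lesssim n^{-\frac{s'p}{2s'+2d+2}}.$$

*(ii) If $p\le\min\{2,\tilde p\}$ and $2^{-j_0}\sim\max\{n^{-1/(2s+2d+1)},(\delta/n)^{1/(2s+2d+2)}\}$, then*

$$\sup_{\mathcal P_n(\delta)}\mathbb E\|\widehat r_n^{(d)}-r^{(d)}\|_p^p\lesssim n^{-\frac{sp}{2s+2d+1}}+\Big(\frac\delta n\Big)^{\frac{sp}{2s+2d+2}}. \tag{4.2}$$

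**Proof of Theorem 4.1:** By Lemma 3.1, the risk is at most a constant times

$$2^{-j_0s'p}+2^{-j_0}\sum_{I\in\mathcal I_{j_0}}\mathbb E\xi_I^p.$$

In case (i), Lemma 4.1 gives $\mathbb E\xi_I^p\lesssim\sigma_{j_0}^p\sim2^{-j_0s'p}$. In case (ii), we have $s'=s$, and the choice of $j_0$ gives $\sigma_{j_0}^2(2^{-j_0}+\delta)\lesssim2^{-2j_0s}$. Jensen's inequality then yields $\mathbb E\xi_I^p\lesssim2^{-j_0sp}$. □

For $\delta=0$, (4.2) is the rate of [5], here with an unknown design density. Theorem 6.3 shows that both terms in (4.2) are necessary.

## 5. NONLINEAR WAVELET ESTIMATION

Define $\widehat\beta_I$ in the same way as $\beta_I$, with $\widehat P$ in place of $P$. Let $j_1$ be the least integer with $\sigma_{j_1}\ge1$. Given numbers $\ell_j\ge1$, the hard thresholding estimator is

$$\widetilde r_n^{(d)}=\sum_{j=0}^{j_1}\sum_{I\in\mathcal I_j}\widehat\beta_I\,\mathbf 1\{\|\widehat\beta_I\|_\infty>\kappa\ell_j\sigma_j\}. \tag{5.1}$$

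By Lemma 4.1, the variable $\zeta_I=\|\widehat\beta_I-\beta_I\|_\infty/\sigma_j$ satisfies $\mathbb P(\zeta_I>t)\lesssim e^{-c_3t^2}$, where $c_3>0$ depends only on $m,d,c_1,\omega,\rho$. We fix $\kappa>0$ with $c_3\kappa^2\ge8p\nu$.

**Lemma 5.1.** *Uniformly over $\mathcal P_n$,*

$$\big(\mathbb E\|\widetilde r_n^{(d)}-r^{(d)}\|_p^p\big)^{1/p}\lesssim\Big\|\sum_{j\ge0}\min\{\Delta_j,\ell_j\sigma_j\}\Big\|_p+\sum_{j=0}^{j_1}\sigma_je^{-\nu\ell_j^2}. \tag{5.2}$$

**Proof of Lemma 5.1:** Let $\beta,\widehat\beta$ belong to a normed space, let $e=\|\widehat\beta-\beta\|$, and let $t>0$. Then

$$\big\|\widehat\beta\,\mathbf 1\{\|\widehat\beta\|>t\}-\beta\big\|\le3\min\{\|\beta\|,t\}+3e\,\mathbf 1\{e>t/2\}.$$

Indeed, if $e>t/2$, the left side is at most $t+e\le3e$. If $e\le t/2$ and $\widehat\beta$ is kept, it equals $e\le t/2<\|\beta\|$. If $e\le t/2$ and $\widehat\beta$ is discarded, it equals $\|\beta\|\le3t/2$.

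For $j>j_1$, we have $\Delta_j\lesssim1\le\ell_j\sigma_j$. Therefore, almost everywhere,

$$|\widetilde r_n^{(d)}-r^{(d)}|\lesssim\sum_{j\ge0}\min\{\Delta_j,\ell_j\sigma_j\}+\sum_{j=0}^{j_1}\sigma_j\sum_{I\in\mathcal I_j}\zeta_I\mathbf 1\{\zeta_I>\kappa\ell_j/2\}\mathbf 1_I.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\,\zeta_I^p\mathbf 1\{\zeta_I>\kappa\ell_j/2\}\lesssim e^{-c_3\kappa^2\ell_j^2/8}\le e^{-p\nu\ell_j^2}.$$

Minkowski's inequality in $L^p(d\mathbb P\otimes dx)$ gives (5.2). □

**Theorem 5.1.** *Let $0<s<m$, $1\le\tilde p,q\le\infty$ and $1\le p<\infty$, and let $\varepsilon,\alpha$ be given by (1.3).*

*(i) With $\ell_j=\sqrt{\ln n}$, the estimator (5.1) satisfies*

$$\sup_{\mathcal P_n}\mathbb E\|\widetilde r_n^{(d)}-r^{(d)}\|_p^p\lesssim\begin{cases}(\ln n/n)^{\alpha p},&\varepsilon\ne0,\\(\ln n/n)^{\alpha p}(\ln n)^{(1-\tilde p/q)_+},&\varepsilon=0.\end{cases}$$

*(ii) If $\varepsilon>0$, $2^{j_0}\sim n^{1/(2s+2d+2)}$ and $\ell_j=\sqrt{1+(j-j_0)_+}$, then*

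$$\sup_{\mathcal P_n}\mathbb E\|\widetilde r_n^{(d)}-r^{(d)}\|_p^p\lesssim n^{-\alpha p}.$$

**Proof of Theorem 5.1:** If $\tilde p>p$, the bounds of Lemma 3.1 also hold with $p$ in place of $\tilde p$. This replacement preserves $\alpha$ and the inequality $\varepsilon>0$. So we may assume $\tilde p\le p$. For every $t>0$, Lemma 3.1 then gives

$$\|\min\{\Delta_j,t2^{j\nu}\}\|_p^p\lesssim\min\big\{(t2^{j\nu})^p,\ t^{p-\tilde p}2^{-j\varepsilon},\ 2^{-js'p}\big\}. \tag{5.3}$$

The middle bound uses $\min\{a,b\}^p\le a^{\tilde p}b^{p-\tilde p}$.

**(i)** Put $\lambda=\sqrt{\ln n/n}$. The last sum in (5.2) is $O(1/n)$, which is negligible because $\alpha\le1/2$. It remains to bound $A=\|\sum_j\min\{\Delta_j,\lambda2^{j\nu}\}\|_p$.

- *The case $\varepsilon>0$.*

Choose $2^{j_*}\sim\lambda^{-1/(s+\nu)}$. Use the first bound of (5.3) for $j\le j_*$ and the second for $j>j_*$. Both series are geometric, so

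$$A\lesssim\lambda2^{j_*\nu}+(\lambda^{p-\tilde p}2^{-j_*\varepsilon})^{1/p}\sim\lambda^{s/(s+\nu)}=\lambda^{2\alpha}.$$

- *The case $\varepsilon<0$.*

Choose $2^{j^*}\sim\lambda^{-1/\gamma}$. Use the second bound for $j\le j^*$ and the third for $j>j^*$. By (3.3),

$$A\lesssim(\lambda^{p-\tilde p}2^{-j^*\varepsilon})^{1/p}+2^{-j^*s'}\sim\lambda^{2\alpha}.$$

- *The case $\varepsilon=0$.*

The levels $j>j^*$ contribute $O(\lambda^{2\alpha})$, as in the preceding case. For the other levels we use Oru's pointwise argument (see [3]). Let $\Gamma=\max_{j\le j^*}2^{js}\Delta_j$. Splitting the sum where the two entries of the minimum cross, we get

$$\sum_{j\le j^*}\min\{2^{-js}\Gamma,\lambda2^{j\nu}\}\lesssim\lambda^{s/(s+\nu)}\Gamma^{\nu/(s+\nu)}=\lambda^{2\alpha}\Gamma^{\tilde p/p}.$$

Since $j^*\lesssim\ln n$, Lemma 3.1 and Hölder's inequality give

$$\|\Gamma\|_{\tilde p}^{\tilde p}\le\sum_{j\le j^*}\big(2^{js}\|\Delta_j\|_{\tilde p}\big)^{\tilde p}\lesssim(\ln n)^{(1-\tilde p/q)_+}.$$

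This proves (i).

**(ii)** Here $\sigma_{j_0}\sim n^{-\alpha}$. Because $2<e$, the last sum in (5.2) is $O(\sigma_{j_0})$. Apply (5.3) with $t=\ell_jn^{-1/2}$, using the first bound for $j\le j_0$ and the second for $j>j_0$. The first term of (5.2) is then at most a constant times

$$\sigma_{j_0}+n^{-\alpha}\sum_{i\ge1}(1+i)^{1/2}2^{-i\varepsilon/p}\lesssim n^{-\alpha}.\qquad\square$$

The estimator in (i) is adaptive, since it does not depend on $s,\tilde p,q,H$ or $c_2$. The level-dependent thresholds in (ii), which follow the idea of [8], depend on $s$. Theorem 6.2 shows that this difference cannot be removed. The third zone in (1.3) has a counterpart for bounded densities and independent data in [11].

## 6. MINIMAX LOWER BOUNDS

In this section $h,\omega,\rho$ are any fixed functions satisfying B1–B3. We assume that both $\{\rho>0\}$ and $\{\rho<0\}$ have positive Lebesgue measure. Unless $\rho$ is almost everywhere constant, this holds after subtracting a constant from it.

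Let $\mathcal Q_n(\delta)$ consist of the laws in $\mathcal P_n(\delta)$ with the following three properties:

- the density of $U$ is the given $h$, which estimators may therefore use;
- $r$ is $C^\infty$, is supported in $[\frac14,\frac34]$, and satisfies $\|r^{(d)}\|_{B^s_{\tilde p,q}(\mathbb R)}\le H$;
- the sample is the beginning of a strictly stationary NA sequence.

Put $\mathcal Q_n=\mathcal Q_n(1)$. If $h,\omega,\rho$ satisfy A1–A3 of [15], for instance $h=\omega=1$ and $\rho=\arctan$, then every law in $\mathcal Q_n$ satisfies all the assumptions of [15]. For a class $\mathcal P$ of laws, write

$$\mathcal R(\mathcal P)=\inf_{\widehat r}\sup_{\mathcal P}\mathbb E\|\widehat r-r^{(d)}\|_p^p,$$

where the infimum is over all estimators.

The construction starts from two independent stationary Gaussian sequences. Let $n\ge2$, $0<\delta\le1$, $\tau=1-1/n$ and $L=\sqrt{\delta/(2n)}$. The variables $W_i$ are standard normal, and the vectors $T_i\in\mathbb R^K$ have a common mean $\vartheta$. Their covariances are

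$$\mathrm{Cov}(W_i,W_l)=-L^2\tau^{|i-l|}\quad(i\ne l),\qquad\mathrm{Cov}(T_i,T_l)=\tau^{|i-l|}\,\mathrm{Id}\quad(\text{all }i,l).$$

The sequence $(T_i)$ is an autoregression of order one. The covariance matrices of $(W_i)$ are strictly diagonally dominant, because $2L^2\tau/(1-\tau)=\delta(n-1)/n<1$. So both sequences exist and have nondegenerate finite-dimensional laws.

Call a Borel function of $(w_i,t_i)_{i\in A}$ *admissible* if it does not decrease when one pair $(w_i,t_i)$ is replaced by a pair $(w_i',t_i')$ with $w_i'-w_i\ge L|t_i'-t_i|$. Here $|\cdot|$ is the Euclidean norm. For such functions, the negative correlation of the $W_i$ outweighs the positive correlation of the $T_i$. The proof uses Gaussian interpolation, the method behind the association results for normal vectors in [19] and [14].

**Lemma 6.1.** *Let $A,B$ be disjoint finite sets, and let $F,G$ be bounded admissible functions of $(W_i,T_i)_{i\in A}$ and $(W_l,T_l)_{l\in B}$. Then $\mathrm{Cov}(F,G)\le0$. If $A,B$ are singletons and $0\le F,G\le1$, then also $\mathrm{Cov}(F,G)\ge-\delta/n$.*

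**Proof of Lemma 6.1:** Convolution with a smooth compactly supported probability density preserves admissibility and bounds. Such mollifications converge Lebesgue almost everywhere, hence almost surely. We may therefore assume that $F,G$ are smooth with bounded gradients. Differentiating in the directions $(L,e)$, $|e|=1$, gives

$$|\nabla_{t_i}F|\le L\,\partial_{w_i}F,\qquad|\nabla_{t_l}G|\le L\,\partial_{w_l}G. \tag{6.1}$$

We recall the covariance identity [13]. Let $\xi$ be a Gaussian vector with covariance $\Sigma$. For $0\le u\le1$, let $\xi^u$ be a copy of $\xi$, jointly Gaussian with it, with cross-covariance $u\Sigma$. Then

$$\mathrm{Cov}(F(\xi),G(\xi))=\int_0^1\mathbb E\langle\Sigma\nabla F(\xi),\nabla G(\xi^u)\rangle\,du.$$

Since $A$ and $B$ are disjoint, in our case the right side equals

$$\int_0^1\sum_{i\in A,\,l\in B}\tau^{|i-l|}\,\mathbb E\Big[\langle\nabla_{t_i}F(\xi),\nabla_{t_l}G(\xi^u)\rangle-L^2\partial_{w_i}F(\xi)\,\partial_{w_l}G(\xi^u)\Big]du.$$

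By (6.1), the bracket lies between $-2L^2\partial_{w_i}F(\xi)\partial_{w_l}G(\xi^u)$ and $0$. This proves the first assertion.

For the second, condition on $(T_i,T_l^u)$. The pair $(W_i,W_l^u)$ is independent of it and has correlation at most $1/4$ in absolute value, so its density is at most $1$. The functions $\partial_{w_i}F$ and $\partial_{w_l}G$ are nonnegative, with integrals in $w$ at most $1$. Hence $\mathbb E[\partial_{w_i}F(\xi)\partial_{w_l}G(\xi^u)]\le1$, and the covariance is at least $-2L^2=-\delta/n$. □

We next describe the marginal laws. Choose $\rho_0>0$ and probability densities $\varphi_\pm$ carried by $\{\pm\rho\ge\rho_0\}$. Put

$$u_\pm(x)=\int\frac{\varphi_\pm(y)}{\omega(x,y)}dy,\qquad v_\pm(x)=\int\frac{|\rho(y)|\varphi_\pm(y)}{\omega(x,y)}dy,$$

$$D=u_+v_-+u_-v_+,\qquad z_\pm=\frac{hu_\mp}D,\qquad\mu=\int_0^1\frac{h(v_++v_-)}D.$$

All these quantities lie between positive constants. Call a bounded Borel function $e$ *balanced* if it vanishes outside $[\frac14,\frac34]$ and $\int ez_+=\int ez_-=0$. For such $e$, define

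$$f_\pm^e=\frac1\mu\Big(\frac{hv_\mp}D\pm z_\pm e\Big),\qquad f^e(x,y)=f_+^e(x)\varphi_+(y)+f_-^e(x)\varphi_-(y). \tag{6.2}$$

The masses $\pi_\pm=\int f^e_\pm$ do not depend on $e$ and add up to $1$. If $\|e\|_\infty$ is below a small constant, then $f_\pm^e\sim1$, so $f^e$ is a density. Substitution gives

$$\mu(f_+^eu_++f_-^eu_-)=h,\qquad\mu(f_+^ev_+-f_-^ev_-)=he.$$

Hence $g=\mu f^e/\omega$ is a density with first marginal $h$ and regression function $e$. In other words, $f^e$ belongs to the model (1.1)–(1.2) with $r=e$.

**Lemma 6.2.** *Let $M\ge1$ and $\lambda=M\sqrt{\delta/n}$. Let $e_1,\dots,e_K$ be balanced functions such that, for all $x$,*

$$\sum_k|e_k(x)|\le C,\qquad\sum_k\Big|\int_0^xe_kz_\pm\Big|\le C\lambda. \tag{6.3}$$

*There is $c_0>0$, depending only on $C,h,\omega,\rho$, with the following property. For each $\vartheta\in\mathbb R^K$ there is a strictly stationary NA sequence with common density $f^{r_\vartheta}$, where*

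$$r_\vartheta=c_0\exp\Big(-\frac1{2M^2}\Big)\sum_k\sin(\vartheta_k/M)\,e_k.$$

*The law $\mathbb P_\vartheta$ of its first $n$ terms satisfies $(C_\delta)$. Moreover, for all $\vartheta,\vartheta'$ and all events $E$,*

$$\mathrm{KL}(\mathbb P_\vartheta,\mathbb P_{\vartheta'})\le|\vartheta-\vartheta'|^2,\qquad\mathbb P_\vartheta(E)\le\exp(|\vartheta|^2)\sqrt{\mathbb P_0(E)}, \tag{6.4}$$

*where $\mathrm{KL}$ is the Kullback–Leibler divergence.*

**Proof of Lemma 6.2:** For $t\in\mathbb R^K$, put

$$e^t=c_0\sum_k\sin(t_k/M)e_k,\qquad F^t_\pm(x)=\frac1{\pi_\pm}\int_0^xf_\pm^{e^t}.$$

For small $c_0$, the $F^t_\pm$ are distribution functions on $[0,1]$ whose densities lie between two positive constants. Outside $[\frac14,\frac34]$ they do not depend on $t$. On $[\frac14,\frac34]$ their values lie in a fixed compact subinterval of $(0,1)$, where the standard normal quantile function $\Phi^{-1}$ is Lipschitz. By (6.3),

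$$|F_\pm^t(x)-F_\pm^{t'}(x)|\lesssim c_0\frac\lambda M|t-t'|=c_0\sqrt2\,L|t-t'|.$$

We can therefore fix $c_0$ so that

$$|\Phi^{-1}(F_\pm^t(x))-\Phi^{-1}(F_\pm^{t'}(x))|\le L|t-t'|,\qquad0<x<1. \tag{6.5}$$

Let the $Y_i$ be i.i.d. with density $\pi_+\varphi_++\pi_-\varphi_-$, independent of the two Gaussian sequences. Let $S_i$ be the sign of $\rho(Y_i)$, and define

$$X_i=\big(F_{S_i}^{T_i}\big)^{-1}(\Phi(W_i)). \tag{6.6}$$

The sequence $Z_i=(X_i,Y_i)$ is strictly stationary.

- *The marginal law.*

The variable $\Phi(W_i)$ is uniform and independent of $Y_i$ and of $(T_l)_l$. So, given $(T_l)_l$, the pair $Z_i$ has density $f^{e^{T_i}}$. The map $e\mapsto f^e$ is affine, and

$$\mathbb E\sin(T_{i,k}/M)=\exp\big(-1/(2M^2)\big)\sin(\vartheta_k/M).$$

Hence $Z_i$ has density $f^{r_\vartheta}$.

- *Negative association.*

Let $x=(F^t_\pm)^{-1}(\Phi(w))$ and $w'-w\ge L|t'-t|$. By (6.5), $\Phi^{-1}(F^{t'}_\pm(x))\le w'$, that is, $x\le(F^{t'}_\pm)^{-1}(\Phi(w'))$. Thus, for fixed $Y_i$, the variable $X_i$ is an admissible function of $(W_i,T_i)$.

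Let $F,G$ be bounded nondecreasing functions of $(Z_i)_{i\in A}$ and $(Z_l)_{l\in B}$, with $A\cap B=\varnothing$. Given $Y=(Y_i)_i$, both are admissible. The conditional means $\mathbb E(F\mid Y)$ and $\mathbb E(G\mid Y)$ depend only on $(Y_i)_{i\in A}$ and $(Y_l)_{l\in B}$ respectively, so they are independent. Consequently,

$$\mathrm{Cov}(F,G)=\mathbb E\,\mathrm{Cov}(F,G\mid Y).$$

The first part of Lemma 6.1 now gives NA. The second part, summed over the $n(n-1)$ ordered pairs, gives $(C_\delta)$.

- *The information bounds.*

The sample is obtained from $(T_1,\dots,T_n)$ by a randomization that does not depend on $\vartheta$. The vectors $T_1$ and $(T_i-\tau T_{i-1})/\sqrt{1-\tau^2}$, $2\le i\le n$, are independent, with identity covariance. Their means are $\vartheta$ and $\vartheta\sqrt{(1-\tau)/(1+\tau)}$. Put

$$J=1+(n-1)\frac{1-\tau}{1+\tau}\le2.$$

For the laws of $(T_i)_{i\le n}$, the divergence is $J|\vartheta-\vartheta'|^2/2$. The likelihood ratio with respect to $\vartheta=0$ has second moment $\exp(J|\vartheta|^2)$. The data processing inequality and the Cauchy–Schwarz inequality give (6.4). □

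We apply the lemma to localized bumps. Fix a three-dimensional subspace of $C_c^\infty(0,1)$. Being balanced imposes two linear conditions. So, for each $I\in\mathcal I_j$ contained in $[\frac14,\frac34]$, the subspace contains a function $\chi_I$ with $\|\chi_I^{(d)}\|_p=1$ such that

$$e_I(x)=\lambda2^j\chi_I\big(2^j(x-x_I)\big)$$

is balanced. By equivalence of norms in finite dimension, the $\chi_I$ are uniformly bounded in $C^{m+d}$. Thus

$$|e_I|\lesssim\lambda2^j\mathbf 1_I,\qquad\Big|\int_0^xe_Iz_\pm\Big|\lesssim\lambda\mathbf 1_I(x),\qquad\|e_I^{(d)}\|_p^p=2^{-j}(\lambda2^{j\nu})^p. \tag{6.7}$$

In particular, (6.3) holds with a fixed $C$ for any number of disjoint intervals whose levels satisfy $\lambda2^{j\nu}\le1$.

**Lemma 6.3.** *Let $N\ge4$ be an integer, let $M\ge1$ satisfy $M^2\lesssim\ln N$, and put $\lambda=M\sqrt{\delta/n}$. Let $k_j\ge1$ be integers, indexed by a finite set of levels, such that*

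$$N\sum_jk_j2^{-j}\le\frac12,\qquad\max_j\lambda2^{j\nu}\le1,\qquad\Big\|\Big(\lambda2^{j(s+\nu)}(k_j2^{-j})^{1/\tilde p}\Big)_j\Big\|_q\lesssim1. \tag{6.8}$$

*Then $\mathcal R(\mathcal Q_n(\delta))\gtrsim\sum_jk_j2^{-j}(\lambda2^{j\nu})^p$.*

**Proof of Lemma 6.3:** Starting from $\frac14$, place consecutively $Nk_j$ intervals of length $2^{-j}$ for each $j$, longest first. They are dyadic and lie in $[\frac14,\frac34]$. Divide those of level $j$ into $k_j$ groups of $N$ intervals. Apply Lemma 6.2 to all the corresponding $e_I$.

Let $0<\eta\le1$ be a constant. Select one interval in each group. Put $\vartheta_I=\eta M$ for the selected intervals and $\vartheta_I=0$ for the others. Then

$$r_\vartheta=a\sum_{I\text{ selected}}e_I,\qquad c_0\eta/2\le a\le c_0\eta.$$

By (6.8) and Lemma 3.2, the supremum norm and the Besov norm of $r_\vartheta^{(d)}$ are $O(\eta)$. Hence $\mathbb P_\vartheta\in\mathcal Q_n(\delta)$ for small $\eta$.

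Make the selections independent and uniform. Fix a group of level $j$ and condition on the selections in all other groups. By (6.4), the remaining $N$ laws have pairwise divergences at most $2\eta^2M^2$, which is at most $\frac14\ln N$ for small $\eta$. Fano's inequality (see [23]) states that any test between $N$ laws with pairwise divergences at most $b$ has average error probability at least $1-(b+\ln2)/\ln N$. Here this is at least $\frac14$.

On the union of the group, the $N$ candidates for $r^{(d)}$ are at mutual $L^p$ distance $a\lambda2^{j\nu}(2\cdot2^{-j})^{1/p}$, by (6.7). Apply Fano's inequality to the test that picks the candidate nearest to an estimator $\widehat r$. It shows that the average risk of $\widehat r$ on this union is $\gtrsim2^{-j}(\lambda2^{j\nu})^p$. The groups are disjoint, so these bounds add up. □

We can now state the main result. The first two configurations in its proof are of the classical dense and sparse types [10].

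**Theorem 6.1.** *For all $s>0$, $1\le\tilde p,q\le\infty$ and $1\le p<\infty$, with $R_n$ given by (1.4),*

$$\mathcal R(\mathcal Q_n)\sim\mathcal R(\mathcal P_n)\sim R_n.$$

**Proof of Theorem 6.1:** Theorem 5.1 gives $\mathcal R(\mathcal Q_n)\le\mathcal R(\mathcal P_n)\lesssim R_n$. For the converse, we use Lemma 6.3 with $\delta=1$.

- *The case $\varepsilon>0$.*

Take $M=1$ and $N=4$. Use a single level, the largest $j$ with $\lambda2^{j(s+\nu)}\le1$, and put $k_j=2^{j-3}$. Then (6.8) holds, and the lower bound is of order

$$(\lambda2^{j\nu})^p\sim\lambda^{sp/(s+\nu)}. \tag{6.9}$$

This equals $n^{-\alpha p}$.

- *The case $\varepsilon<0$, or $\varepsilon=0$ and $q\le\tilde p$.*

Take $M=\sqrt{\ln n}$ and the largest $j$ with $\lambda2^{j\gamma}\le1$. Put $k_j=\lceil2^{j(1-s\tilde p)}\rceil$ and $N=\lfloor2^{j-1}/k_j\rfloor$. Then $N\sim2^{j\min\{1,s\tilde p\}}$, so $\ln N\sim\ln n$. Moreover, $\lambda2^{j\nu}\le1$ and

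$$\lambda2^{j(s+\nu)}(k_j2^{-j})^{1/\tilde p}\sim\lambda2^{j\gamma}\sim1.$$

So (6.8) holds. By (3.3), the lower bound is of order

$$(\lambda2^{j(s+\nu)})^{-\tilde p}(\lambda2^{j\nu})^p=\lambda^{p-\tilde p}2^{-j\varepsilon}\sim\lambda^{2\alpha p}=R_n.$$

- *The case $\varepsilon=0$ and $q>\tilde p$.*

Take $M=\sqrt{\ln n}$. Since $\tilde p<\infty$, we have $\gamma<s+\nu$, and we can fix $1/(s+\nu)<b_1<b_2<1/\gamma$. Use all the levels with $\lambda^{-b_1}\le2^j\le\lambda^{-b_2}$. Their number $\Lambda$ is of order $\ln n$, and each satisfies $\lambda2^{j\nu}\le1$. Put

$$x_j=\Lambda^{-\tilde p/q}(\lambda2^{j(s+\nu)})^{-\tilde p},\qquad k_j=\lceil2^jx_j\rceil.$$

We have

$$2^jx_j\ge\Lambda^{-1}(\lambda2^{j\gamma})^{-\tilde p}\ge\Lambda^{-1}\lambda^{-\tilde p(1-b_2\gamma)}\to\infty,$$

so $k_j2^{-j}\sim x_j$. This gives the last condition in (6.8). Also,

$$\sum_jx_j\lesssim\lambda^{\tilde p(b_1(s+\nu)-1)}\le n^{-2b}$$

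for some $b>0$. The first condition therefore holds with $N=\lfloor n^b\rfloor$. The lower bound is of order

$$\sum_jx_j(\lambda2^{j\nu})^p=\Lambda^{1-\tilde p/q}\lambda^{p-\tilde p}\sim R_n.\qquad\square$$

When $\varepsilon\le0$, the adaptive estimator of Theorem 5.1(i) thus attains the minimax rate. When $\varepsilon>0$, its extra logarithm is unavoidable. The proof follows the two-point method of [17] and [4].

**Theorem 6.2.** *Let $\varepsilon>0$ and $b>0$. Suppose that estimators $\widehat r_n$ have risk $O(n^{-\alpha p-b})$ uniformly over the laws in $\mathcal Q_n$ with $r=0$. Then*

$$\sup_{\mathcal Q_n}\mathbb E\|\widehat r_n-r^{(d)}\|_p^p\gtrsim(\ln n/n)^{\alpha p}.$$

**Proof of Theorem 6.2:** Take $\delta=1$, $M=\sqrt{\ln n}$ and the largest $j$ with $\lambda2^{j(s+\nu)}\le1$. Apply Lemma 6.2 with $K=1$, where $e_1$ is the sum of the $e_I$ over all $I\in\mathcal I_j$ contained in $[\frac14,\frac34]$. Let $\vartheta=\eta M$, with a small constant $\eta>0$ such that $\eta^2<b/2$. By Lemma 3.2 and (6.7), both $\mathbb P_0$ and $\mathbb P_\vartheta$ belong to $\mathcal Q_n$, and

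$$A:=\|r_\vartheta^{(d)}\|_p\sim(\ln n/n)^\alpha.$$

Let $E=\{\|\widehat r_n\|_p\ge A/2\}$. Markov's inequality gives $\mathbb P_0(E)\lesssim n^{-b}$. By (6.4), $\mathbb P_\vartheta(E)\lesssim n^{\eta^2-b/2}\to0$. Outside $E$ we have $\|\widehat r_n-r_\vartheta^{(d)}\|_p\ge A/2$, and the claim follows. □

The hypothesis holds for every estimator that is minimax, even up to logarithms, for some larger value of $s$. Hence Theorem 5.1(i) gives the optimal adaptive rate in every zone. By contrast, in regression with independent data and $\tilde p\ge p\ge2$, block thresholding adapts without logarithmic loss [6].

**Theorem 6.3.** *If $p\le\min\{2,\tilde p\}$, then, uniformly in $0\le\delta\le1$,*

$$\mathcal R(\mathcal Q_n(\delta))\sim\mathcal R(\mathcal P_n(\delta))\sim n^{-\frac{sp}{2s+2d+1}}+\Big(\frac\delta n\Big)^{\frac{sp}{2s+2d+2}}.$$

*In particular, the independent rate is attainable over $\mathcal P_n(\delta_n)$ if and only if $\delta_n=O(n^{-1/(2s+2d+1)})$.*

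**Proof of Theorem 6.3:** The upper bound is (4.2). The configuration leading to (6.9) is valid for every $\delta>0$, and it gives the second term.

For the first term, repeat the proof of Lemma 6.3 with

$$2^j\sim n^{1/(2s+2d+1)},\qquad N=4,\qquad k_j=2^{j-3}.$$

This time, define the $e_I$ with $\lambda=2^{-j(s+\nu)}$, put $r=\eta\sum_{I\text{ selected}}e_I$, and use i.i.d. observations with density $f^r$. These laws belong to $\mathcal Q_n(0)$ for small $\eta$. If $r$ and $\bar r$ differ in one group only, then by (6.2) the divergence is at most

$$n\int\frac{(f^r-f^{\bar r})^2}{f^{\bar r}}\lesssim n\|r-\bar r\|_2^2\lesssim\eta^2n\lambda^22^j\sim\eta^2.$$

Fano's inequality applies as before and gives the lower bound $(\lambda2^{j\nu})^p=2^{-jsp}$. □

As usual, the least favourable laws above depend on $n$. The last result shows that [15, Theorem 5.1] fails even if its constant may depend on the law of the whole sequence.

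For $h=\omega=1$, the estimator of [15] uses a regular Daubechies wavelet $\psi$, whose moments of order $0,\dots,d$ vanish. For the wavelets whose support meets $[0,1]$, it computes

$$\widehat\beta_{j,k}=\frac{(-1)^d}n\sum_{i=1}^n\rho(Y_i)\psi_{j,k}^{(d)}(X_i).$$

It thresholds these coefficients at $\kappa2^{jd}\sqrt{\ln n/n}$, at the levels from $2^j\sim n^{1/(2m+2d+1)}$ to $2^j\sim(n/\ln n)^{1/(2d+1)}$.

**Proposition 6.1.** *Let $h=\omega=1$ and $\rho=\arctan$. There is a single infinite NA sequence of identically distributed pairs, with $r=0$, for which the nonlinear estimator $\check r_n$ of [15] satisfies $\limsup_n\mathbb E\|\check r_n\|_2^2>0$, for every fixed $\kappa$.*

**Proof of Proposition 6.1:** Here $z_\pm$ are constant, so a bounded function supported in $[\frac14,\frac34]$ is balanced when its integral vanishes. The vanishing moments of $\psi$ give a compactly supported $\Psi$ with $\Psi^{(d)}=\psi$ and $\int\Psi=0$. For large $j$, let $K_j$ be the set of $k$ for which $\Psi(2^jx-k)$ is supported in $[\frac14,\frac34]$. Then $|K_j|\sim2^j$. The function

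$$e_1(x)=2^{-jd}\sum_{k\in K_j}\Psi(2^jx-k)$$

satisfies (6.3) with $\lambda=2^{-j\nu}$. Apply Lemma 6.2 with $K=M=\delta=1$, $\vartheta=0$ and sample size $n_j=2^{2j\nu}$. This gives a block of $n_j$ observations with common density $f^0$. Concatenate independent blocks, one for each large $j$. The resulting sequence is NA and has $r=0$.

Let $n$ be the index at which block $j$ ends, so that $n_j\le n\le2n_j$. Since $2^j\sim n^{1/(2d+2)}$ and $m\ge1$, the level $j$ is among the thresholded levels.

Let $T_1,\dots,T_{n_j}$ be the Gaussian variables of this block, and let $k\in K_j$. Given these variables, the $i$th summand of the block in $n\widehat\beta_{j,k}$ has mean

$$c_0\sin(T_i)\langle e_1^{(d)},\psi_{j,k}\rangle=c_02^{-j/2}\sin T_i.$$

The earlier blocks are independent of $T_1$. With $\tau=1-1/n_j$, we have $\mathbb E(T_1\sin T_i)=e^{-1/2}\tau^{i-1}$. Hence

$$\big(\mathbb E\widehat\beta_{j,k}^{\,2}\big)^{1/2}\ge\mathbb E(T_1\widehat\beta_{j,k})=\frac{c_0e^{-1/2}2^{-j/2}}n\sum_{i=1}^{n_j}\tau^{i-1}\gtrsim2^{-j/2}.$$

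Thresholding at height $t$ lowers a square by at most $t^2$. By Bessel's inequality,

$$\mathbb E\|\check r_n\|_2^2\ge\sum_{k\in K_j}\Big(\mathbb E\widehat\beta_{j,k}^{\,2}-\kappa^22^{2jd}\frac{\ln n}n\Big)\ge c-C\kappa^2j2^{-j},$$

with constants $c,C>0$. Letting $j\to\infty$ proves the claim. □

## 7. CONCLUDING REMARKS

Negative association controls averages of monotone functions as well as independence does. It does not provide the smaller variance that independence gives to averages over short intervals. For the model (1.1)–(1.2), the consequence is the minimax rate (1.4), in which $d+\frac12$ takes the place of $d$. Hard thresholding attains this rate under weaker assumptions than those of [15], once the thresholds are raised to the larger noise level. Adaptation is free when $\varepsilon\le0$ and costs exactly a factor $(\ln n)^{\alpha p}$ when $\varepsilon>0$.

The transition to the independent case is determined here only for $p\le\min\{2,\tilde p\}$. For other parameters, the second-moment condition $(C_\delta)$ may have to be strengthened. The supremum loss and multivariate designs are not treated.
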